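# Teaching Randomized Learners of Any Memory Size from Positive Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balbach and Zeugmann characterized the concepts that an inconsistent teacher can teach from positive data to a randomized learner remembering one example. We give a characterization for every memory size $\mu$, with and without feedback. We also determine the worst-case optimal teaching time with feedback exactly, for all finite $\mu$ and all class sizes $n\ge3$. It has order $\mu\,(n-1)!$. For $\mu=1$ it equals $\lfloor(e-1)(n-1)!\rfloor$, where the earlier proof gave the upper bound $n^{n+1}$.

Finally, we answer their question whether an optimal teacher can always be made mind change forcing. It cannot for any $1<\mu<\infty$, and the worst-case loss is a factor of order $\mu$.

## 1. Introduction

A randomized learner stores the last $\mu$ examples it has received. It keeps its hypothesis until an example refutes it, and then draws a new one uniformly from the concepts that agree with its memory. A teacher wants the learner to settle on a target $c^*$. Balbach and Zeugmann introduced this model in [1]; see also [2, 4]. Our references to their theorems use the numbering of [1].

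Suppose that all examples must be positive. A truthful teacher then succeeds iff the class contains no proper superset of $c^*$ [1, Theorem 8]. An *inconsistent* teacher may label instances outside $c^*$ as positive, and can thereby move the learner away from a superset. For $\mu=1$, such a teacher succeeds with feedback iff $c^*$ is reachable from every concept in a certain directed graph [1, Theorem 10], and gains nothing without feedback [1, Theorem 11]. Larger memories are set aside there. The difficulty is that a false example stays in the memory and restricts later draws.

We treat all memory sizes. With feedback, $c^*$ turns out to be teachable iff all its supersets lie in its connected component of an undirected graph on the class. Only three graphs occur.

| memory size | two concepts are adjacent iff |
|---|---|
| $\mu=1$ | they are incomparable |
| $1<\mu<\infty$ | they are incomparable and intersect |
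| $\mu=\infty$ | never |

The first row is a reformulation of [1, Theorem 10]. Without feedback, the best success probability is $1/s$ for every $\mu$, where $s$ is the number of concepts containing $c^*$. These results are proved in Section 3.

Section 4 gives the exact worst-case teaching time. In Section 5 we turn to consistent teachers. For $\mu=1$ and $\mu=\infty$ some optimal teacher refutes the current hypothesis in every round [1, Section 8]. The intermediate memory sizes are left open there, and we show that the statement fails for all of them.

The other work on this model that we know [3, 4, 5] is mainly concerned with optimal teachers for $\mu\in\{1,\infty\}$ and their complexity. We know of no treatment of inconsistent teachers for $\mu>1$, and of no answer to the question on mind changes. We take two ideas from [1]: steering the learner along shortest paths, and using a superset of the target as a trap. The graph in the second row of the table is the classical *overlap graph*. The nesting of its components, on which Lemma 2 rests, goes back to Fulkerson and Gross [7].

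## 2. Preliminaries

### 2.1. *Notations*

We write $\subset$ for proper inclusion and $[a,b]$ for the set of integers $i$ with $a\le i\le b$. Throughout, $X$ is a finite instance space, $\mathcal C\subseteq2^X$ is a class of $n$ concepts, and $c^*\in\mathcal C$ is the target. A positive example $(x,1)$ is identified with $x$. For a set or list $S$ of examples, $\mathcal C(S)$ is the set of concepts consistent with $S$.

### 2.2. *The Teaching Model*

The learner starts with an empty memory and a hypothesis *init* that every example refutes. In each round it appends the new example to its memory, erasing the oldest entry if there would be more than $\mu$. The set $V$ of concepts consistent with the new memory is the *version space*. If the example refutes the hypothesis, the learner makes a *draw*: it picks its new hypothesis uniformly from $V$. Otherwise the hypothesis is kept. By induction, the hypothesis $h_t$ after round $t\ge1$ is consistent with the whole memory.

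The learner is called $L_\mu^+$ if the teacher sees the hypotheses, and $L_\mu^-$ otherwise. The *success probability* is the probability that $h_t=c^*$ from some round on. The first such round is the *teaching time*. The target is *teachable* if some teacher has success probability 1. Its *optimal teaching time* is the infimum of the expected teaching times of such teachers.

**Definition 1.** *A* positive teacher *presents only examples $(x,1)$, where $x\notin c^*$ is allowed, and never makes the version space empty.*

The last condition is just what is needed for the learner of [1] to be defined without modification. Fact 4 treats a learner for which it can be dropped. In Sections 3 and 4 all teachers are positive. There we assume $c^*\ne\emptyset$, since positive examples never lead to the empty concept.

### 2.3. *Potentials*

We use a standard form of the optimality inequalities for Markov decision processes (cf. Puterman [9]).

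**Lemma 1.** *Let $\tau$ be the first round with $h_\tau=c^*$. Let $\Psi_t\ge0$ be uniformly bounded and determined by the first $t$ rounds, with $\Psi_\tau=0$. If $\mathbb E[\Psi_{t+1}\mid\text{rounds }1,\dots,t]\le\Psi_t-1$ whenever $1\le t<\tau$, then $\mathbb E[\tau]\le1+\mathbb E[\Psi_1]$. The same holds with these two inequalities reversed.*

*Proof.* The sequence $\mathbb E[\min\{\tau,t\}+\Psi_{\min\{\tau,t\}}]$ is nonincreasing in the first case and nondecreasing in the second. Let $t\to\infty$. In the second case we may assume that $\tau$ is finite almost surely, and bounded convergence applies. ∎

## 3. Inconsistent Teachers and Arbitrary Memory

### 3.1. *Learners with Feedback*

**Definition 2.** *The graph $G_\mu(\mathcal C)$ has vertex set $\mathcal C$. For $\mu=1$, two concepts are adjacent iff neither contains the other. For $1<\mu<\infty$ they must in addition intersect. For $\mu=\infty$ there are no edges.*

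Let $\mu$ be finite. Write $c\to d$ if $d\not\subseteq c$ and, in case $\mu>1$, also $c\cap d\ne\emptyset$. An edge of $G_\mu(\mathcal C)$ gives arcs in both directions.

Every mind change from a concept $c$ to a concept $d$ follows an arc. Indeed, the new example lies in $d\setminus c$, and for $\mu>1$ the preceding example lies in $c\cap d$.

Let $K$ be the component of $c^*$ in $G_\mu(\mathcal C)$, and put
$$Y=\bigcup_{c\in K}c,\qquad B=\{c\in\mathcal C\setminus K\mid c\supset c^*\},\qquad I=\{c\in\mathcal C\setminus B\mid c\cap Y\neq\emptyset\}.$$
The members of $K$ are nonempty, so $K\subseteq I$.

**Lemma 2.** *Let $\mu$ be finite.*

1. *A concept outside $K$ that contains a member of $K$ contains $Y$. In particular, every member of $B$ contains $Y$.*
2. *Every member of $I$ is a subset of $Y$ and has a directed path to $c^*$ within $I$.*
3. *No arc leads from a nonempty concept outside $I$ into $I$.*

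*Proof.* (1) Let $d\notin K$ contain $c\in K$, and let $c'$ be a neighbor of $c$. Then $d\not\subseteq c'$. If $\mu>1$, then also $d\cap c'\supseteq c\cap c'\ne\emptyset$. As $d$ is not adjacent to $c'$, we get $c'\subseteq d$. The assertion follows because $K$ is connected.

(2) This is clear for members of $K$. A concept $d\in I\setminus K$ intersects some $c\in K$ without being adjacent to it, so the two are comparable. By (1), $d\supset c$ would imply $d\in B$. Hence $d\subset c\subseteq Y$, and $d\to c$.

(3) Let $h\notin I$ be nonempty. If $h\in B$, then $h$ contains every member of $I$. Otherwise $h\cap Y=\emptyset$. For $\mu=1$ this is impossible, since $h$ would be adjacent to $c^*$. For $\mu>1$ there is no arc, since $h$ is disjoint from every member of $I$. ∎

**Theorem 1.** *Let $1\le\mu\le\infty$. The target $c^*$ is teachable to $L_\mu^+$ by a positive teacher iff every $c\in\mathcal C$ with $c\supset c^*$ lies in the connected component of $c^*$ in $G_\mu(\mathcal C)$.*

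*Proof.* For the only-if part, let $b\supset c^*$ lie outside the component. Every version space containing $c^*$ contains $b$. Hence under a successful teacher, $b$ is drawn with positive probability. We show that the learner cannot get from $b$ to $c^*$. For finite $\mu$ this is Lemma 2(3). For $\mu=\infty$, leaving $b$ requires an example outside $b$. This example excludes $c^*$ and is never erased.

For the if part with $\mu=\infty$, the target has no proper superset, so it suffices to present all its elements.

Now let $\mu$ be finite and $B=\emptyset$. For $h\in I\setminus\{c^*\}$, fix a successor $\pi(h)$ on a shortest directed path to $c^*$ within $I$. The teacher $T_\pi$ begins with an element of $c^*$. Afterwards, on hypothesis $h$, it acts as follows.

1. If $h=c^*$, it presents an element of $c^*$.
2. Otherwise, if one of the last $\mu-1$ examples lies outside $\pi(h)$, it presents an element of $h\cap\pi(h)$.
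3. Otherwise it presents an element of $\pi(h)\setminus h$.

Rule 2 applies only if $\mu>1$, and then $h\cap\pi(h)\neq\emptyset$. It leaves $h$ unchanged and is used at most $\mu-1$ times in a row. Rule 3 causes a draw from a version space containing $\pi(h)$. So the version space is never empty.

All examples lie in $Y$. Since $B=\emptyset$, all version spaces are therefore subsets of $I$. From any state, the learner follows $\pi$ to the target within $\mu n$ rounds with probability at least $n^{-n}$. Thus $T_\pi$ is successful. ∎

The three cases are distinct. In the class $\{\{1\},\{1,2\},\{3\}\}$, the target $\{1\}$ is teachable only for $\mu=1$. In the class $\{\{0,1\},\{0,2\},\{0,1,3\}\}$, the target $\{0,1\}$ is teachable exactly for finite $\mu$.

In [1] the criterion for $\mu=1$ is related to directed reachability, an $\mathcal{NL}$-complete problem. The graphs that actually occur allow simpler tests.

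**Corollary 2.** *Let $\mathcal C$ be given by its incidence matrix. Teachability to $L_1^+$ by a positive teacher is decidable in $\mathrm{AC}^0$. For $1<\mu<\infty$ the corresponding problem is complete for deterministic logarithmic space under $\mathrm{NC}^1$ reductions.*

*Proof.* Let $\mu=1$. Order the concepts lexicographically by their characteristic vectors; this order extends inclusion. We claim that $B\ne\emptyset$ iff there is a concept $c$ after $c^*$ such that every concept before $c$ is contained in every concept from $c$ on.

If $B\ne\emptyset$, then every concept outside $B$ is empty or in $I$, as seen in the proof of Lemma 2(3). So it is contained in every member of $B$, and we can take for $c$ the first member of $B$. Conversely, no edge crosses such a cut, so $c\in B$. The condition has a fixed number of quantifiers over rows and columns, and hence is in $\mathrm{AC}^0$.

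Let $1<\mu<\infty$. Undirected $s$-$t$ connectivity is in logarithmic space (Reingold [10]) and is hard for this class under $\mathrm{NC}^1$ reductions (Cook and McKenzie [6]). Membership therefore follows from Theorem 1; see [8] for an earlier use of overlap components in logarithmic space.

For hardness, let $(U,E)$ be a graph with vertices $s\ne t$. Add new points $s',t'$. Take as concepts the edges, the target $\{s,s'\}$, the set $\{t,t'\}$, and $U\cup\{s'\}$. The last set is the only proper superset of the target, and its only neighbor is $\{t,t'\}$. Distinct two-element sets are adjacent iff they intersect. So the target is teachable iff $s$ and $t$ are connected. ∎

### 3.2. *Learners without Feedback*

**Theorem 3.** *Let $1\le\mu\le\infty$ and $s=|\{c\in\mathcal C\mid c\supseteq c^*\}|$. The maximum success probability of a positive teacher for $L_\mu^-$ is $1/s$. In particular, $c^*$ is teachable iff it has no proper superset in $\mathcal C$.*

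*Proof.* After conditioning on the teacher's coin tosses, if any, the examples $x_t$ and the version spaces $V_t$ are fixed. For $p_t(c)=\Pr[h_t=c]$ and $c\in\mathcal C$ we have $p_0(c)=0$ and
$$p_t(c)=\mathbf 1[x_t\in c]\,p_{t-1}(c)+\Pr[\text{draw in round }t]\cdot\frac{\mathbf 1[c\in V_t]}{|V_t|}.$$
Both indicators are monotone in $c$. By induction, $p_t(c)\ge p_t(c^*)$ for all $c\supseteq c^*$. Hence $p_t(c^*)\le1/s$ for all $t$, and the success probability is at most $1/s$.

Conversely, let the teacher cycle through the elements of $c^*$. Every pass causes a draw until the hypothesis contains $c^*$, and from then on the hypothesis is kept. All $s$ concepts containing $c^*$ lie in every version space. So one of them is drawn almost surely, and each is equally likely. ∎

### 3.3. *Contradictory Memories*

One can also allow arbitrary sequences from $\bigcup\mathcal C$, and let the learner erase its oldest examples until the version space is nonempty. This gives the teacher one additional way to succeed.

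**Fact 4.** *Let $1<\mu<\infty$. With feedback, $c^*$ is teachable to this learner from positive data iff $\bigcup B\ne\bigcup\mathcal C$.*

*Proof.* If $B=\emptyset$, use $T_\pi$. So let $B\neq\emptyset$.

Suppose there is a $y\in\bigcup\mathcal C\setminus\bigcup B$, and fix $x\in c^*$. By Lemma 2, no concept contains both $x$ and $y$. The teacher alternates between $y$ and $x$ until the target appears. Each presentation of $x$ causes a draw from $\mathcal C(x)$, which contains $c^*$.

Now suppose $\bigcup B=\bigcup\mathcal C$. A mind change from a concept $h\notin I$ into $I$ needs an example $x\in Y\setminus h$. So $h\notin B$, and thus $h\cap Y=\emptyset$. The preceding example $y$ lies in $h$. Some member of $B$ contains both $x$ and $y$, so $y$ is not erased. The new hypothesis therefore contains $y\notin Y$ and is not in $I$. Thus the members of $B$ are traps, as in Theorem 1. ∎

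## 4. The Worst-Case Teaching Time

We return to the unmodified learner. Let $W(n,\mu)$ be the largest optimal teaching time for $L_\mu^+$ and positive teachers, taken over all classes of $n$ concepts and all teachable targets.

**Theorem 5.** *For all $n\ge3$ and $1\le\mu<\infty$,*
$$W(n,\mu)=\big\lfloor(e-1)(n-1)!\big\rfloor+(\mu-1)\Big(\tfrac32(n-1)!-1\Big)-\frac{\max\{\mu-2,0\}}{n}.$$

*Proof.* Put $\lambda=\mu-1$ and define
$$g(1)=1+\lambda,\qquad g(r)=r+2\lambda+\sum_{s=1}^{r-1}s\,g(s)\quad(r\ge2).$$
Then $g(2)=3\mu$, and $g(r+1)=(r+1)g(r)+1$ for $r\ge2$. Hence $g$ is increasing and $g(r)\ge\mu r$. For $r\ge2$ we obtain
$$g(r)=r!\sum_{j=1}^r\frac1{j!}+\tfrac32\lambda\,r!=\lfloor(e-1)r!\rfloor+\tfrac32\lambda\,r!.$$
So the asserted value is
$$g(n-1)-\lambda-\max\{\lambda-1,0\}/n.\tag{1}$$

*The potential.* Let $c^*$ be teachable, so that $B=\emptyset$. Partition $I$ into levels $I_0=\{c^*\},I_1,\dots,I_k$ according to the directed distance to $c^*$ within $I$. Let $n_\ell=|I_\ell|$ and $N_\ell=n_\ell+\dots+n_k$, with $n_\ell=N_\ell=0$ for $\ell>k$. Put
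$$\Phi_\ell=\sum_{i=1}^{\ell}g(N_i)-\lambda.$$

Suppose the hypothesis is $h\ne c^*$, and $\alpha$ examples have arrived after the latest example outside $\pi(h)$. The *delay* is $\max\{\lambda-\alpha,0\}$, or $0$ if there has been no example outside $\pi(h)$. It is the number of times $T_\pi$ would now apply Rule 2. For $h=c^*$ we define the delay to be $\lambda$.

For $h\in I_\ell$, let $\Psi$ be $\Phi_\ell$ plus the delay. Then $\Psi\ge0$, and $\Psi=0$ at the target. For a draw from $V$, let $\Psi(u)$ be the potential that results from the outcome $u$. We shall use the following observation:
$$\text{if }u\ne c^*\text{ and }\pi(u)\in V,\text{ then the outcome }u\text{ has delay }0.\tag{2}$$
This holds because the whole memory then lies in $\pi(u)$. Finally, define
$$D_\ell=\sum_{u\in V}\big(1+\Psi(u)-\Phi_\ell\big),\qquad P_\ell=\sum_{j>\ell}n_j(1+\Phi_j-\Phi_\ell)=N_{\ell+1}+\sum_{i>\ell}N_i\,g(N_i).$$
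One plus the expected potential after the draw equals $\Phi_\ell+D_\ell/|V|$.

**Claim A:** *For $1\le\ell\le k$ we have $g(N_\ell)\ge\mu n_\ell+\lambda n_{\ell+1}+P_\ell$. Equality holds if all levels are singletons.*

*Proof.* For $N_\ell=1$ both sides equal $\mu$. Let $N_\ell\ge2$. The numbers $N_{\ell+1},\dots,N_k$ are distinct members of $[1,N_\ell-1]$. This interval has $\sum_{i=\ell}^k(n_i-1)\ge n_\ell+n_{\ell+1}-2$ further members $s$, and each satisfies $s\,g(s)\ge\lambda$. Hence
$$g(N_\ell)\ge N_\ell+\lambda(n_\ell+n_{\ell+1})+\sum_{i>\ell}N_i\,g(N_i),$$
which is the asserted inequality. If all levels are singletons, then there are no further members and $n_\ell+n_{\ell+1}=2$. ∎ (Claim A)

**Claim B:** *Let $\ell\ge1$. If $V\subseteq I$ contains a concept of level below $\ell$ and omits a concept of level $\ell$, then $D_\ell\le0$.*

*Proof.* Each concept of lower level contributes at most $\mu-g(N_\ell)\le0$. Since $V$ contains at least one, together they contribute at most $\mu-g(N_\ell)$. The concepts of level $\ell$ contribute at most $\mu(n_\ell-1)$.

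If $V$ contains all concepts of higher level, then by (2) only those of level $\ell+1$ can have a positive delay. The higher levels then contribute at most $P_\ell+\lambda n_{\ell+1}$.

If $V$ omits a concept of higher level, then a summand of size at least $g(N_{\ell+1})\ge\lambda N_{\ell+1}$ is missing from $P_\ell$. This pays for all delays on the higher levels, so these levels contribute at most $P_\ell$.

In both cases $D_\ell\le\mu n_\ell+\lambda n_{\ell+1}+P_\ell-g(N_\ell)\le0$ by Claim A. ∎ (Claim B)

*The upper bound.* Rule 2 of $T_\pi$ lowers $\Psi$ by 1. By Claim B, Rule 3 lowers it by at least 1 in expectation. By Lemma 1, it remains to choose the first example so that $1+\mathbb E[\Psi_1]$ is at most (1).

If $N_1=0$, then $I=\{c^*\}$ and one round suffices. Otherwise take $d\in I_1$ and start with an element of $c^*\setminus d$. If $N_1=1$, again one round suffices. In general, Claim B gives
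$$1+\mathbb E[\Psi_1]\le\Phi_1\le g(n-1)-\lambda.$$
This settles the case $\lambda\le1$.

For $\lambda\ge2$ and $N_1\ge2$, start instead with an element of $c^*\cap d$. If $I_2\ne\emptyset$, choose here $d=\pi(d')$ for some $d'\in I_2$. Both $c^*$ and $d$ lie in $V$. By (2), the outcomes of level 1 have delay 0, and so does $d'$ if it lies in $V$. The argument of Claim B now gives
$$D_1\le\big(\mu-g(N_1)\big)+n_1+P_1+\lambda\max\{n_2-1,0\}.$$
By Claim A and $N_1\ge2$,
$$D_1\le\mu-\lambda\big(n_1+\min\{n_2,1\}\big)\le1-\lambda.$$
Thus $1+\mathbb E[\Psi_1]\le\Phi_1-(\lambda-1)/n$, which is at most (1).

*The lower bound.* Let $X=\{o\}\cup[0,n-1]$ with a new point $o$, and let
$$c_i=\{o,i\}\cup[0,i-2]\quad(0\le i\le n-1),\qquad c^*=c_0.$$
Consecutive concepts are incomparable and intersect, while $c_i\subset c_j$ for $j\ge i+2$. So $G_\mu(\mathcal C)$ is a path and $c^*$ is teachable. Moreover, $I_i=\{c_i\}$, $\pi(c_i)=c_{i-1}$, and $\Phi_1=g(n-1)-\lambda$. An instance $j\in[0,n-1]$ lies exactly in $c_j,c_{j+2},c_{j+3},\dots$.

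Consider any positive teacher, and a state with hypothesis $c_i$, $i\ge1$. A round without a draw lowers $\Psi$ by at most 1. A draw needs the example $i-1$ or an example $j>i$.

If the example is some $j>i$, or if it is $i-1$ and the delay is positive, then every member of $V$ has index above $i$. In this case $\Psi$ increases, since $\Phi_{i+1}\ge\Phi_i+\mu$.

If the example is $i-1$ and the delay is 0, then $V=\{c_{i-1}\}\cup\{c_j\mid j>i\}$. The outcome $c_{i-1}$ has delay $\lambda$, either because it is the target or because $i-1\notin c_{i-2}$. The outcome $c_{i+1}$, if it exists, has delay $\lambda$ because $i-1\notin c_i$. The other outcomes have delay 0 by (2). Equality in Claim A yields
$$D_i=\mu-g(N_i)+P_i+\lambda n_{i+1}=0.$$
So no round lowers $\Psi$ by more than 1 in expectation.

It remains to examine the first example.

* For $j\le n-2$, the preceding calculation gives $1+\mathbb E[\Psi_1]=\Phi_{j+1}\ge\Phi_1$.
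* For $n-1$, the outcome is $c_{n-1}$, so $\Psi_1\ge\Phi_1$.
* For $o$, we have $V=\mathcal C$. By (2) and Claim A, $D_1=\mu-g(N_1)+1+P_1=1-\lambda$. So $1+\mathbb E[\Psi_1]=\Phi_1-(\lambda-1)/n$.

In each case $1+\mathbb E[\Psi_1]$ is at least (1). The teaching time is at least $\tau$, so Lemma 1 completes the proof. ∎

## 5. Mind Change Forcing Teachers

In this section teachers are consistent, that is, they give correctly labeled examples of either sign. The optimal teaching time for $L_\mu^\sigma$ is denoted by $E_\mu^\sigma(c^*)$. A teacher for $L^+_\mu$ is *forcing* if each of its examples refutes the current hypothesis until the target is reached. Let $F_\mu(c^*)$ be the optimal teaching time among forcing teachers.

**Theorem 6.** *For every $1<\mu<\infty$,*
$$1<\frac{(\mu+1)^2}{4\mu}\;\le\;\sup_{\mathcal C,\,c^*}\frac{F_\mu(c^*)}{E_\mu^+(c^*)}\;\le\;\mu+1.$$
*The lower bound holds even with $E_\mu^-$ in place of $E_\mu^+$, and for targets that have only positive examples.*

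*Proof.* The target lies in every version space. So if $c^*\in\mathcal D\subseteq\mathcal C$, then
$$\text{given that the outcome of a draw lies in }\mathcal D,\text{ it is }c^*\text{ with probability at least }1/|\mathcal D|.\tag{3}$$

*The upper bound.* Among all sets of at most $\mu$ examples for $c^*$, let $S$ minimize $M=|\mathcal C(S)|$. Every draw hits the target with probability at most $1/M$. Hence $E_\mu^+(c^*)\ge M$.

A forcing teacher can work in phases. In each phase it first refutes the hypothesis with an arbitrary example. Then, as long as the hypothesis lies outside $\mathcal C(S)$, it refutes it with an example from $S$. A refuting example is never in the memory. So $|S|\le\mu$ such rounds would put all of $S$ into the memory, and a phase has at most $\mu+1$ rounds. By (3), a phase ends in $c^*$ with probability at least $1/M$. Thus $F_\mu(c^*)\le(\mu+1)M$.

*The class for the lower bound.* We fix $\mu$ and let $m\to\infty$. The instance space $X$ consists of $a_1,\dots,a_\mu$, of $b_1,\dots,b_\mu$, and of one instance $y_h$ for each concept $h\ne c^*$. The target is $c^*=X$. For all $p,q\ge0$ with $p+q\le\mu$, there are $m^{1+2(\mu-p-q)}$ concepts of *type* $(p,q)$. They have the form
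$$h=X\setminus\{a_{p+1},b_{q+1},y_h\}.$$
Here $a_{\mu+1}$ and $b_{\mu+1}$ are dummy symbols outside $X$.

The memory has *type* $(p,q)$ if $p$ and $q$ are maximal such that it contains $a_1,\dots,a_p$ and $b_1,\dots,b_q$. In that case every consistent concept other than $c^*$ has a type $(p',q')$ with $p'\ge p$ and $q'\ge q$.

Call a round *good* if the memory after it has $p+q=\mu$. The memory then consists of
$$S_p=\{a_1,\dots,a_p,b_1,\dots,b_{\mu-p}\}.$$
The version space $\mathcal C(S_p)$ consists of $c^*$ and the $m$ concepts of type $(p,\mu-p)$. Put $\rho=m/(m+1)$.

**Claim A:** $E_\mu^-(c^*)\le(1+o(1))\,2\mu m/(\mu+1)$.

*Proof.* Repeat the sequence $b_\mu,\dots,b_1,a_1,\dots,a_\mu$ forever. Unless the target has been reached, a period starts with *init* or with a hypothesis of type $(\mu,0)$. Neither lies in $\mathcal C(S_0)$. After $\mu$ rounds the hypothesis does lie in $\mathcal C(S_0)$, and by (3) it is $c^*$ with probability at least $1-\rho$.

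Just before $a_{p+1}$ is presented, the memory consists of $S_p$. A wrong hypothesis then has type $(p,\mu-p)$ and is refuted. So each of these $\mu$ rounds succeeds with conditional probability $1-\rho$. A period thus fails with probability at most $\rho^{\mu+1}$, and the expected time is at most $2\mu/(1-\rho^{\mu+1})$. ∎ (Claim A)

Now fix a forcing teacher. Call a round *regular* if the hypothesis after it is not $c^*$ and has the same type as the memory.

**Claim B:** *If rounds $1,\dots,t$ are regular, then at most $3+2t/(\mu+1)$ of them are good.*

*Proof.* In each of the rounds $2,\dots,t$, the teacher must present $a_{p+1}$, $b_{q+1}$ or $y_h$, where $h$ is the current hypothesis and $(p,q)$ is the type of the current memory. Thus the new example is never already in the memory. Moreover, for $i\ge1$, the instance $a_{i+1}$ is presented only if $a_i$ is in the memory, and likewise for $b_{i+1}$.

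If $a_i$ is in the memory, let $\alpha_i\in[0,\mu-1]$ be the number of examples received after it. Otherwise let $\alpha_i=\mu$. We say that $a_i$ *rests* in a round if it is absent both before and after that round. Put $\sigma_i=1$ in this case, and $\sigma_i=0$ otherwise. A round increases $\alpha_i$ by $1-\sigma_i$ modulo $\mu+1$. Define
$$\gamma_i=(\alpha_i-\alpha_{i+1})\bmod(\mu+1)\in[0,\mu],\qquad\Gamma=\sum_{i=1}^{\mu}\gamma_i.$$

A round replaces $\gamma_i$ by the residue of the integer $\gamma_i+\sigma_{i+1}-\sigma_i$. This integer could be negative only if $a_i$ and $a_{i+1}$ were both absent and $a_{i+1}$ were presented. That does not happen in rounds $2,\dots,t$. So the new $\gamma_i$ is at most this integer.

Call a round an *$a$-loss* if some $a_i$ is erased in it while $a_{i+1}$ rests. Then the integer is $\mu+1$ and its residue is 0. Since the differences $\sigma_{i+1}-\sigma_i$ sum to at most 1, a round increases $\Gamma$ by at most 1, and an $a$-loss increases it by at most $1-(\mu+1)$.

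After round 1 we have $\Gamma\le\mu+1$, and always $\Gamma\ge0$. So there are at most $1+t/(\mu+1)$ $a$-losses in rounds $2,\dots,t$. The same bound holds for $b$-losses, which are defined symmetrically.

It remains to show that for any good rounds $r<r'\le t$, one of the rounds $r+1,\dots,r'$ is a loss. Let the two memories consist of $S_p$ and $S_{p'}$.

First suppose that $p'<p$ or $p'=p\ge1$. Then $a_p$ is erased in one of these rounds. For $p'<p$ this is clear. For $p'=p$, round $r+1$ adds an example outside $S_p$, and all of $S_p$ is erased before that example is. Let $i\ge p$ be the largest index such that $a_i$ is erased in these rounds. Then $a_{i+1}$ is not erased in them and does not belong to $S_{p'}$. So it is absent throughout, and the erasure of $a_i$ is an $a$-loss.

In the remaining cases, $p'>p$ or $p'=p=0$. The symmetric argument then gives a $b$-loss. ∎ (Claim B)

Until the target is reached, the learner draws in every round. Whether a round is good is determined before its draw. A good round is regular with conditional probability $\rho$.

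In any other round, let the memory have type $(p,q)$ and put $w=m^{1+2(\mu-p-q)}\ge m^3$. The version space contains at least $w-\mu$ concepts of type $(p,q)$, and at most $1+(\mu+1)^2w/m^2$ other concepts. So the round is regular with conditional probability at least $1-\varepsilon$, where $\varepsilon=O(m^{-2})$ depends only on $m$ and $\mu$.

Let $A_t$ be the event that the first $t$ rounds are regular, and let $J_t$ be the number of good rounds among them. By the two estimates above,
$$Z_t=\mathbf 1[A_t]\,(1-\varepsilon)^{-t}\rho^{-J_t}$$
satisfies $\mathbb E[Z_{t+1}]\ge\mathbb E[Z_t]$, and $Z_0=1$. Together with Claim B this gives
$$\Pr[A_t]\ge(1-\varepsilon)^t\rho^{\,3+2t/(\mu+1)}.$$
On $A_t$ the teaching time exceeds $t$. Summing over $t\ge0$, we obtain
$$F_\mu(c^*)\ge\frac{\rho^3}{1-(1-\varepsilon)\rho^{2/(\mu+1)}}=(1-o(1))\,\frac{(\mu+1)m}{2}.$$
We divide by the bound of Claim A and use $E_\mu^+\le E_\mu^-$. Letting $m\to\infty$ proves the theorem. ∎

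## 6. Conclusions and Future Work

Teachability from positive data by inconsistent teachers is now characterized for every memory size. With feedback it depends only on whether the learner remembers one example, a larger finite number, or all of them. For finite memory, a teacher following shortest paths attains the exact worst-case time. For consistent teachers, examples that agree with the current hypothesis can improve the optimal time precisely when $1<\mu<\infty$.

The two bounds in Theorem 6 differ by a factor less than 4, and the exact ratio remains open. We also do not know the worst-case teaching time for the learner of Fact 4.
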